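\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wb}{\overline{w}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}

\title{Sharp multiplier cones in second-order optimality conditions for SDCMPCC and application to bilevel problems}
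\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study second-order necessary conditions for mathematical programs with semidefinite cone complementarity constraints (SDCMPCC). Liu and Pan attached to each convex subset of the second-order tangent set an inequality with Clarke multipliers, assuming metric subregularity and a relative interior condition. We index the maximal convex subsets by subspaces and prove the inequality for each of them with a multiplier from an explicit cone. It holds in Fritz John form without any constraint qualification, and in normal form under directional subregularity alone. When the second-order tangent set is nonconvex, two of its maximal convex subsets lead to cones that are strictly smaller than the directional limiting normal cone. We prove that these two cones are the smallest possible, and that directional limiting multipliers do not suffice for any other maximal convex subset. As an application, local minimizers of bilevel problems with a convex lower level over the semidefinite cone are M-stationary whenever the lower level satisfies the ordinary second-order sufficient condition, although subregularity may fail.
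\end{abstract}

\section{Introduction}\label{sec1}

Let $\mathbb{X}$ and $\mathbb{Y}$ be Euclidean spaces, and let $\mathbb{S}^n_+$ and $\mathbb{S}^n_-$ be the positive and negative semidefinite cones in the space $\mathbb{S}^n$ of real symmetric matrices of order $n$. Suppose that $\varphi:\mathbb{X}\to\R$, $h:\mathbb{X}\to\mathbb{Y}$ and $\Theta=(\theta,\zeta):\mathbb{X}\to\mathbb{S}^n\times\mathbb{S}^n$ are twice differentiable, and that $K\subseteq\mathbb{Y}$ is closed, convex and second-order regular. The subject of this paper is the SDCMPCC
\begin{equation}\label{P}
 \min_{x\in\mathbb{X}}\big\{\varphi(x)\ \ {\rm s.t.}\ \ h(x)\in K,\ \Theta(x)\in\Omega\big\},
\end{equation}
where $\Omega:=\{(X,Y)\in\mathbb{S}^n_+\times\mathbb{S}^n_-\,|\,XY=0\}$ is the semidefinite cone complementarity (SDCC) set. Rank optimization problems and bilevel problems with a semidefinite lower level are typical sources of this model.

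\medskip

The first-order theory of \eqref{P} is due to Ding, Sun and Ye \cite{DSY14}, who computed the normal cones to $\Omega$ and derived the strong, Mordukhovich (M-) and Clarke stationarity conditions, and to Wu, Zhang and Zhang \cite{WZZ14}. See \cite{HPD26,SCKG26} for recent algorithms. Following the work \cite{CYZZ19} on the second-order cone, Liu and Pan \cite{LP19} computed the second-order tangent set to $\Omega$. Their main necessary condition \cite[Theorem 5.1]{LP19} states that, at a local minimizer $x^*$, for a critical direction $d$ and a nonempty convex subset $T$ of the second-order tangent set to $K\times\Omega$,
\begin{equation}\label{LP}
 \sup_{(\xi,\Gamma)}\Big\{\ip{d}{\nabla^2_{xx}L(x^*,\xi,\Gamma)d}-\sigma\big((\xi,\Gamma)\,|\,T\big)\Big\}\ge0 .
\end{equation}
Here $L$ is the Lagrangian, $\sigma$ is the support function, and the supremum runs over the Lagrange multipliers in the Clarke normal cone. The theorem assumes metric subregularity and a relative interior condition on $T$. For general closed constraint sets, Gfrerer, Ye and Zhou \cite{GYZ22} proved \eqref{LP} with directional Clarke multipliers under a directional Robinson constraint qualification (CQ). Under directional subregularity they obtained a multiplier in the directional limiting normal cone, but with $\sigma(\cdot\,|\,T)$ replaced by a lower generalized support function. The latter result is also the necessary condition used in the more recent papers \cite{BGYZZ23,BGYZZ26}. Thus the known results offer either the support function of a prescribed convex set with a large multiplier cone, or a limiting multiplier with no control of that support function.

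\medskip

In this work we determine for which maximal convex sets both can be had, and in those cases we find the best possible multiplier cone. The maximal convex subsets $T_E$ of the second-order tangent set to $\Omega$ correspond to the subspaces $E$ of a certain space $B_v\subseteq\R^n$, and to each $E$ we associate an explicit closed cone $\cQ_E$. Theorem \ref{main} proves the second-order inequality for $T_E$ with $\Gamma\in\cQ_E$. Its Fritz John form needs no CQ, and its normal form needs only directional subregularity. In particular, the relative interior condition of \cite{LP19} can be dropped. For $E=B_v$ and $E=\{0\}$ the cone consists of the pairs $\Gamma=(U,V)$ that satisfy certain linear equations and, respectively,
\begin{equation}\label{two}
 \hU\preceq0,\quad \hU\hV\hU\succeq0\qquad\quad{\rm or}\qquad\quad \hV\succeq0,\quad \hV\hU\hV\preceq0,
\end{equation}
where the hat denotes compression to $B_v$. There is a multiplier of each of the two kinds. Both cones are proper subsets of the directional limiting normal cone when $B_v\ne\{0\}$, so even the case $d=0$ sharpens M-stationarity. Theorem \ref{sharp} shows that neither cone can be replaced by a smaller closed set, and that for all other $E$ the inequality is false in general with directional limiting multipliers. Sufficient conditions are not treated here.

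\medskip

The idea that a fixed point argument leads to conditions between strong and M-stationarity is due to Harder \cite{Harder21}. He obtained such first-order conditions for vector complementarity constraints from the Poincar\'e--Miranda theorem, under a Guignard-type CQ. That setting has finitely many branches and a coordinate structure, whereas $\Omega$ has a continuum of branches and $U,V$ need not commute. Our substitute is the mapping in Lemma \ref{selection}. Other refinements of M-stationarity appear in \cite{BG18,GY20}. The use of Brouwer's theorem to prove Fritz John rules is classical (see, e.g., \cite{Halkin74}), and the reduction in Section \ref{sec3} is modeled on the cone reduction of $\mathbb{S}^n_+$ in \cite[Example 3.140]{BS00}.

\section{Notation and preliminaries}\label{sec2}

Matrix spaces carry the trace inner product, $\W:=\mathbb{S}^n\times\mathbb{S}^n$, and $\mathbb{B}$ is the closed unit ball of the space at hand. We write $\sigma(\lambda\,|\,S):=\sup_{p\in S}\ip{\lambda}{p}$. The projections $\Pi_\pm$ onto $\mathbb{S}^n_\pm$ are continuous and positively homogeneous, and
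\[
 Z=\Pi_+(Z)+\Pi_-(Z),\qquad \Pi_+(Z)\Pi_-(Z)=0,\qquad \ip{Z}{\Pi_\pm(Z)}=\|\Pi_\pm(Z)\|^2 .
\]
For a subspace $E\subseteq\R^n$, let $P_E$ be the orthogonal projector onto $E$. The compression of $Z\in\mathbb{S}^n$ to $E$ is $Z_E:=P_EZP_E$, and pairs are compressed componentwise. Put $\W(E):=\{y\in\W\,|\,y=y_E\}$ and $\Omega(E):=\Omega\cap\W(E)$. An orthonormal basis of $E$ identifies $\Omega(E)$ with the SDCC set of order $\dim E$. Tangent and normal cones to $\Omega(E)$ are always taken in $\W(E)$.

\begin{definition}
(see \cite{BS00,GYZ22,RW98}) Let $S$ be a closed subset of a Euclidean space and $z\in S$. The tangent cone $\cT_S(z)$ consists of all $v$ for which there are $t_k\downarrow0$ and $v^k\to v$ with $z+t_kv^k\in S$. For $v\in\cT_S(z)$, the outer and inner second-order tangent sets are
\begin{align*}
 \cT^2_S(z;v)&:=\big\{w\,|\,{\rm dist}(z+t_kv+\tfrac12t_k^2w,S)=o(t_k^2)\ \text{for some}\ t_k\downarrow0\big\},\\
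 \cT^{i,2}_S(z;v)&:=\big\{w\,|\,{\rm dist}(z+tv+\tfrac12t^2w,S)=o(t^2)\ \text{as}\ t\downarrow0\big\}.
\end{align*}
The regular normal cone $\widehat{\cN}_S(z)$ is the negative polar of $\cT_S(z)$. The directional limiting normal cone $\cN_S(z;v)$ consists of all limits of vectors $\lambda^k\in\widehat{\cN}_S(z+t_kv^k)$ with $t_k\downarrow0$, $v^k\to v$ and $z+t_kv^k\in S$. The limiting and Clarke normal cones are $\cN_S(z):=\cN_S(z;0)$ and $\cN^c_S(z):={\rm cl\,co}\,\cN_S(z)$.
\end{definition}

The second-order regularity of $K$ is used only through the fact that, for $y\in K$ and $e\in\cT_K(y)$, the sets $\cT^2_K(y;e)$ and $\cT^{i,2}_K(y;e)$ are equal and nonempty. This set is convex, and it is stable under addition of $\cT_{\cT_K(y)}(e)$ by \cite[Proposition 3.34]{BS00}. Hence
\begin{equation}\label{Kfact}
 \sigma\big(\xi\,|\,\cT^2_K(y;e)\big)<+\infty\quad\Longrightarrow\quad \xi\in\cN_K(y)\cap e^\perp .
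\end{equation}

Write $\Upsilon:=(h,\Theta)$ and $\mathcal{F}(x):=\Upsilon(x)-K\times\Omega$, so that $\mathcal{S}:=\mathcal{F}^{-1}(0)$ is the feasible set of \eqref{P}.

\begin{definition}
(see \cite{Gfrerer13}) The multifunction $\mathcal{F}$ is subregular at $x^*\in\mathcal{S}$ in the direction $d$ if there are $\kappa,\delta>0$ such that
\[
 {\rm dist}(x^*+u,\mathcal{S})\le\kappa\,{\rm dist}(\Upsilon(x^*+u),K\times\Omega)
\]
whenever $\|u\|\le\delta$ and $\big\|\|d\|u-\|u\|d\big\|\le\delta\|u\|\|d\|$.
\end{definition}

For $d=0$ this is metric subregularity, which implies subregularity in every direction. The next lemma will take the place of convex duality.

\begin{lemma}\label{alternative}
Let $\mathcal{D}$ be a nonempty convex subset of a Euclidean space $\mathbb{V}$, and let $\psi:\mathbb{V}\to\mathbb{V}$ be continuous with $\ip{\lambda}{\psi(\lambda)}\ge0$ for all $\lambda$. Suppose that no unit vector $\lambda$ satisfies both $\sigma(\lambda\,|\,\mathcal{D})\le0$ and $\ip{\lambda}{\psi(\lambda)}=0$. Then there are $p_1,\dots,p_k\in\mathcal{D}$, continuous functions $a_i:\mathbb{V}\to[0,1]$ with $\sum_ia_i=1$, and $\rho,\varepsilon>0$ such that every continuous $H:\mathbb{B}\to\mathbb{V}$ with
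\[
 \max_{\lambda\in\mathbb{B}}\Big\|H(\lambda)-\sum_{i=1}^ka_i(\lambda)p_i-\rho\psi(\lambda)\Big\|\le\varepsilon
\]
has a zero.
\end{lemma}
\begin{proof}
The unit vectors with $\ip{\lambda}{\psi(\lambda)}=0$ form a compact set, which is covered by the open half-spaces $\{\lambda\,|\,\ip{\lambda}{p}>0\}$ with $p\in\mathcal{D}$. Choose $p_1,\dots,p_k\in\mathcal{D}$, $k\ge1$, such that $m(\lambda):=\max_i\ip{\lambda}{p_i}$ is positive on this set. Then $\ip{\lambda}{\psi(\lambda)}$ is positive on the compact set of unit vectors with $m(\lambda)\le0$. So there are $\rho,\varepsilon>0$ such that
\[
 m(\lambda)+\rho\ip{\lambda}{\psi(\lambda)}\ge3\varepsilon\qquad{\rm whenever}\ \|\lambda\|=1 .
\]
Let $b_i(\lambda):=\max\{0,\ip{\lambda}{p_i}-m(\lambda)+\varepsilon\}$ and $a_i:=b_i/\sum_jb_j$. The denominator is at least $\varepsilon$, and $\sum_ia_i(\lambda)\ip{\lambda}{p_i}\ge m(\lambda)-\varepsilon$. Therefore every $H$ as in the statement satisfies $\ip{\lambda}{H(\lambda)}\ge\varepsilon$ on the unit sphere. If $H$ had no zero, Brouwer's theorem would give a fixed point of $\lambda\mapsto-H(\lambda)/\|H(\lambda)\|$. This would be a unit vector with $\ip{\lambda}{H(\lambda)}<0$, which is impossible.
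\end{proof}

\section{Convex subsets of the second-order tangent set}\label{sec3}

The first- and second-order tangent sets to $\Omega$ were computed in \cite{WZZ14} and \cite{LP19}, and the normal cones in \cite{DSY14}. We need them in a different form, together with curves in $\Omega$ that depend continuously on their second derivative, so we give a direct derivation.

\medskip

An invertible $g\in\R^{n\times n}$ acts on $\W$ by $g\bullet(S,T):=(gSg^\top,g^{-\top}Tg^{-1})$, and this action maps $\Omega$ onto itself. For $A\in\R^{n\times n}$ put
\[
 A\cdot(S,T):=(AS+SA^\top,\,-A^\top T-TA).
\]
Then $\frac{d}{dt}(e^{tA}\bullet y)=A\cdot(e^{tA}\bullet y)$ for $y\in\W$, and
\begin{equation}\label{adjoint}
 \ip{(U,V)}{A\cdot(S,T)}=2\ip{US-TV}{A}.
\end{equation}
Fix $z=(X,Y)\in\Omega$ and define
\[
 B:=\ker X\cap\ker Y,\qquad \cL(z):=\{A\cdot z\,|\,A\in\R^{n\times n}\}.
\]
The subspaces $\cL(z)$ and $\W(B)$ are orthogonal, and $\cL(z)^\perp=\{(U,V)\,|\,UX=YV\}$ by \eqref{adjoint}. Choose an orthonormal basis, with index sets $\alpha,\beta,\gamma$, in which $X={\rm Diag}(X_\alpha,0,0)$ and $Y={\rm Diag}(0,0,Y_\gamma)$ with $X_\alpha\succ0$ and $Y_\gamma\prec0$. The indices in $\beta$ correspond to $B$. For $y=(F,G)\in\W$ let
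\[
 A(y):=\begin{bmatrix}\frac12F_{\alpha\alpha}X_\alpha^{-1}&0&0\\ F_{\beta\alpha}X_\alpha^{-1}&0&0\\ F_{\gamma\alpha}X_\alpha^{-1}&-Y_\gamma^{-1}G_{\gamma\beta}&-\frac12Y_\gamma^{-1}G_{\gamma\gamma}\end{bmatrix},\qquad
 \begin{array}{l}\nu(y):=y-A(y)\cdot z,\\[6pt] \Phi(y):=e^{A(y)}\bullet(z+\nu(y)).\end{array}
\]

\begin{lemma}\label{reduction}
The mapping $\Phi:\W\to\W$ is analytic, $\Phi'(0)$ is the identity, and $\Phi(c)=z+c$ for $c\in\W(B)$. Moreover, $\Phi(y)\in\Omega$ if and only if $y\in\cL(z)+\Omega(B)$, and then $\nu(y)=y_B$. Consequently,
\begin{equation}\label{TN}
 \cT_\Omega(z)=\cL(z)+\Omega(B),\qquad \widehat{\cN}_\Omega(z)=\{(U,V)\,|\,UX=YV,\ U_B\preceq0,\ V_B\succeq0\}.
\end{equation}
\end{lemma}
\begin{proof}
The mappings $A$ and $\nu$ are linear, $A$ vanishes on $\W(B)$, and $\Phi'(0)y=A(y)\cdot z+\nu(y)=y$. This proves the first sentence.

Call $F_{\alpha\alpha},F_{\beta\alpha},F_{\gamma\alpha},G_{\gamma\beta},G_{\gamma\gamma}$ the leading blocks of $(F,G)$. Block multiplication shows that $A(y)\cdot z$ and $y$ have the same leading blocks, so those of $\nu(y)$ vanish. An element of $\cL(z)$ is determined by its leading blocks, because it satisfies $G_{\gamma\alpha}=-Y_\gamma F_{\gamma\alpha}X_\alpha^{-1}$ and its remaining blocks on or below the diagonal are zero. Hence $\nu$ vanishes on $\cL(z)$, while it is the identity on $\W(B)$. It follows that $\nu(y)\in\Omega(B)$ if and only if $y\in\cL(z)+\Omega(B)$, and that $\nu(y)=y_B$ in this case.

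Now $\Phi(y)\in\Omega$ if and only if $(X',Y'):=z+\nu(y)\in\Omega$, and the latter holds when $\nu(y)\in\Omega(B)$. Conversely, let $(X',Y')\in\Omega$. The $\alpha$-rows of $X'$ are $[X_\alpha\ 0\ 0]$, so $X'Y'=0$ forces the $\alpha$-rows of $Y'$ to vanish. The $\gamma$-columns of $Y'$ are then $[0\ 0\ Y_\gamma]^\top$, which forces the $\gamma$-columns of $X'$ to vanish. Thus $\nu(y)\in\W(B)$, and then $\nu(y)\in\Omega(B)$. Finally, $\Phi$ is a local diffeomorphism at $0$ with identity derivative and $\cL(z)+\Omega(B)$ is a closed cone. This gives the tangent cone in \eqref{TN}, and taking polars gives the normal cone.
\end{proof}

Next fix $v=(F,G)\in\cT_\Omega(z)$, so that $v_B\in\Omega(B)$. We repeat the construction inside $\W(B)$, with $\Omega(B)$ and $v_B$ in place of $\Omega$ and $z$. It produces a subspace $\cL_B(v_B)\subseteq\W(B)$ and a mapping $\Phi_B:\W(B)\to\W(B)$. Define
\begin{gather*}
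 B_v:=B\cap\ker F_B\cap\ker G_B,\qquad \cL(z;v):=\cL(z)+\cL_B(v_B),\qquad C_v:=\cL(z;v)+\Omega(B_v),\\
 \wb:=A(v)\cdot(v+v_B),\qquad \Psi(y):=(v-v_B)+(y-y_B)+\Phi_B(y_B).
\end{gather*}
The subspace $\cL(z;v)$ is orthogonal to $\W(B_v)$, and
\begin{equation}\label{Lperp}
 \cL(z;v)^\perp=\{(U,V)\in\W\,|\,UX=YV,\ U_BF_B=G_BV_B\}.
\end{equation}
Since $z={\rm Diag}(\frac12I,0,-\frac12I)\cdot z\in\cL(z)$, and likewise $v_B\in\cL_B(v_B)$, we have $v\in\cL(z;v)$. By Lemma \ref{reduction} applied to $\Phi_B$, the mapping $\Psi$ is analytic, $\Psi'(0)$ is the identity, and
\begin{equation}\label{Psi}
 \Psi(c)=v+c\ \ {\rm for}\ c\in\W(B_v),\qquad\quad \Psi(y)\in\cT_\Omega(z)\ \Longleftrightarrow\ y\in C_v .
\end{equation}

\begin{proposition}\label{second}
Let $z\in\Omega$ and $v\in\cT_\Omega(z)$, and put $\omega(t,y):=\Phi\big(t\Psi(\frac t2y)\big)$. Then
\begin{itemize}
\item[(i)] $\omega(t,y)\in\Omega$ for $t>0$ and $y\in C_v$, and $\omega(t,y)=z+tv+\frac{t^2}{2}(\wb+y)+O(t^3)$ uniformly for $y$ in bounded sets;
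\item[(ii)] $\cT^2_\Omega(z;v)=\cT^{i,2}_\Omega(z;v)=\wb+C_v$;
\item[(iii)] $\cN_\Omega(z;v)=\cN_{C_v}(0)=\{\Gamma\in\cL(z;v)^\perp\,|\,\Gamma_{B_v}\in\cN_{\Omega(B_v)}(0)\}$.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf(i)} The membership follows from Lemma \ref{reduction} and \eqref{Psi}. With $A=A(v)$ we have $\Phi(tv)=e^{tA}\bullet(z+tv_B)$ and $v=A\cdot z+v_B$. Hence $\Phi''(0)(v,v)=A\cdot(A\cdot z)+2A\cdot v_B=\wb$, and Taylor's formula gives the expansion.

\medskip\noindent
{\bf(ii)} Part (i) shows that $\wb+C_v\subseteq\cT^{i,2}_\Omega(z;v)$. Conversely, let $z+t_kv+\frac12t_k^2w^k\in\Omega$ with $t_k\downarrow0$ and $w^k\to w$. Applying the local inverse of $\Phi$ and dividing by $t_k$ gives $v+\frac{t_k}{2}(w-\wb+o(1))\in\cT_\Omega(z)$. Applying the local inverse of $\Psi$ gives $\frac{t_k}{2}(w-\wb+o(1))\in C_v$. As $C_v$ is a closed cone, $w-\wb\in C_v$.

\medskip\noindent
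{\bf(iii)} Under $\Phi$, the sequences $z+t_kv^k\in\Omega$ with $v^k\to v$ correspond to the sequences $t_ku^k\in\cT_\Omega(z)$ with $u^k\to v$. Regular normals correspond under the adjoint of $\Phi'(t_ku^k)$, which tends to the identity. The cone $\cT_\Omega(z)$ has the same regular normals at $t_ku^k$ as at $u^k$. Hence $\cN_\Omega(z;v)=\cN_{\cT_\Omega(z)}(v)$, and the change of variables $\Psi$ shows that this equals $\cN_{C_v}(0)$. The last equality holds because $\cL(z;v)$ is a subspace orthogonal to $\W(B_v)$.
\end{proof}

For a subspace $E\subseteq B_v$, write $E':=B_v\cap E^\perp$ and
\[
 \Omega_E:=\{(S,T)\in\W\,|\,S=S_E\succeq0,\ T=T_{E'}\preceq0\},\qquad T_E:=\wb+\cL(z;v)+\Omega_E .
\]
For $\Gamma=(U,V)\in\W$, the definition gives
\begin{equation}\label{support}
 \sigma(\Gamma\,|\,T_E)=\begin{cases}\ip{\Gamma}{\wb}&{\rm if}\ \Gamma\in\cL(z;v)^\perp,\ U_E\preceq0\ {\rm and}\ V_{E'}\succeq0,\\ +\infty&{\rm otherwise}.\end{cases}
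\end{equation}
By \eqref{adjoint}, the finite value is $\ip{\Gamma}{\wb}=2\ip{U(F+F_B)-(G+G_B)V}{A(v)}$.

\begin{proposition}\label{maximal}
Every convex subset of $\cT^2_\Omega(z;v)$ is contained in some $T_E$, and the sets $T_E$ are exactly the maximal convex subsets.
\end{proposition}
\begin{proof}
The affine mapping $w\mapsto(w-\wb)_{B_v}$ sends a convex subset of $\wb+C_v$ onto a convex set $\Sigma\subseteq\Omega(B_v)$. For $(S,T),(S',T')\in\Sigma$, complementarity of the midpoint gives $\ip{S}{T'}+\ip{S'}{T}=0$. Both terms are nonpositive, so $ST'=0$. Hence $\Sigma\subseteq\Omega_E$, where $E$ is the sum of the ranges of the first components of elements of $\Sigma$. This proves the first claim. The second follows because the sets $\Omega_E$ are convex subsets of $\Omega(B_v)$ and none of them contains another.
\end{proof}

\section{Multiplier cones for the SDCC set}\label{sec4}

Throughout this section $z\in\Omega$, $v\in\cT_\Omega(z)$ and a subspace $E\subseteq B_v$ are fixed. For $\Gamma=(U,V)\in\W$ we write $\hU:=U_{B_v}$, $\hV:=V_{B_v}$ and
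\[
 M=M(\Gamma):=\|\Gamma\|P_E+\Pi_+(V_{E'}),\qquad N=N(\Gamma):=\hU M\,\Pi_-(MUM).
\]
Both matrices have their range in $B_v$. They depend continuously on $\Gamma$ and are positively homogeneous, of degrees $1$ and $5$. Therefore
\begin{equation}\label{QE}
 \cQ_E(z;v):=\big\{\Gamma\in\cL(z;v)^\perp\ |\ V_{E'}\succeq0,\ \ MUM\preceq0,\ \ N^\top VN\succeq0\big\}
\end{equation}
is a closed cone. The next lemma is the key to our results. It shows that a violation of the three inequalities in \eqref{QE} is detected by a complementary pair which depends continuously on $\Gamma$.

\begin{lemma}\label{selection}
The formula
\[
 \pi_E(\Gamma):=\Big(M\,\Pi_+(MUM)\,M,\ \ \Pi_-(V_{E'})+N\,\Pi_-(N^\top VN)\,N^\top\Big)
\]
defines a continuous mapping $\pi_E:\W\to\Omega(B_v)$, and
\begin{equation}\label{squares}
 \ip{\Gamma}{\pi_E(\Gamma)}=\|\Pi_+(MUM)\|^2+\|\Pi_-(V_{E'})\|^2+\|\Pi_-(N^\top VN)\|^2 .
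\end{equation}
In particular, $\cQ_E(z;v)=\{\Gamma\in\cL(z;v)^\perp\,|\,\ip{\Gamma}{\pi_E(\Gamma)}=0\}$.
\end{lemma}
\begin{proof}
Continuity is clear. The first component is positive semidefinite, the second is negative semidefinite, and both have their range in $B_v$. The range of $\Pi_-(V_{E'})$ is orthogonal to $E$ and to the range of $\Pi_+(V_{E'})$, so $M\Pi_-(V_{E'})=0$. Since $M\hU M=MUM$, we also have
\[
 \Pi_+(MUM)\,MN=\Pi_+(MUM)\,(MUM)\,\Pi_-(MUM)=0 .
\]
Hence the product of the two components is zero. Formula \eqref{squares} follows from $\ip{Z}{\Pi_\pm(Z)}=\|\Pi_\pm(Z)\|^2$, applied to $MUM$, $V_{E'}$ and $N^\top VN$.
\end{proof}

We abbreviate $\cQ_+:=\cQ_{B_v}(z;v)$ and $\cQ_-:=\cQ_{\{0\}}(z;v)$, and similarly $T_+:=T_{B_v}$ and $T_-:=T_{\{0\}}$.

\begin{proposition}\label{cones}
The following statements hold.
\begin{itemize}
\item[(i)] The cones $\cQ_+$ and $\cQ_-$ are given by \eqref{Lperp} and \eqref{two}, that is,
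\begin{align*}
 \cQ_+&=\{\Gamma\in\cL(z;v)^\perp\,|\,\hU\preceq0,\ \hU\hV\hU\succeq0\},\\
 \cQ_-&=\{\Gamma\in\cL(z;v)^\perp\,|\,\hV\succeq0,\ \hV\hU\hV\preceq0\}.
\end{align*}
Moreover, if $\Gamma\in\cQ_E(z;v)$ and $V$ is positive definite on $E'$, then $\Gamma\in\cQ_+$.
\item[(ii)] $\cQ_+\cup\cQ_-\subseteq\cN_\Omega(z;v)$. Each of $\cQ_\pm$ is a proper subset of $\cN_\Omega(z;v)$ if $\dim B_v\ge1$, and so is their union if $\dim B_v\ge2$.
\item[(iii)] $\cQ_E(z;v)\subseteq{\rm co}\,\cN_\Omega(z;v)\subseteq\cN^c_\Omega(z)$, and $\sigma(\Gamma\,|\,T_E)=\ip{\Gamma}{\wb}$ for $\Gamma\in\cQ_E(z;v)$.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf(i)} We may assume $\Gamma\ne0$. Suppose that $V$ is positive definite on $E'$, which is no restriction when $E=B_v$. Then $M$ is invertible on $B_v$, so $MUM\preceq0$ means $\hU\preceq0$. In this case $N=\hU M^2\hU M$ has the same range as $\hU$, so $N^\top VN\succeq0$ means $\hU\hV\hU\succeq0$. This proves the formula for $\cQ_+$ and the last claim. For $E=\{0\}$, the first inequality in \eqref{QE} reads $\hV\succeq0$. It implies the third one and gives $M=\hV$, which proves the formula for $\cQ_-$.

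\medskip\noindent
{\bf(ii)} Let $\Gamma\in\cQ_+$, let $R$ be the range of $\hU$, and let $R_0:=B_v\cap R^\perp$. Then $\hU P_{R_0}=0$, $U_R\preceq0$ and $V_R\succeq0$. By \eqref{TN}, $\Gamma_{B_v}$ is a regular normal to $\Omega(B_v)$ at $(sP_{R_0},0)$ for every $s>0$. Letting $s\downarrow0$ and using Proposition \ref{second}(iii), we obtain $\Gamma\in\cN_\Omega(z;v)$. For $\cQ_-$, use the range of $\hV$ and the points $(0,-sP_{R_0})$.

If $B_v\ne\{0\}$, then $(0,-P_{B_v})\in\cQ_+\setminus\cQ_-$ and $(P_{B_v},0)\in\cQ_-\setminus\cQ_+$. If $e_1,e_2\in B_v$ are orthonormal and $J:=e_1e_2^\top+e_2e_1^\top$, then \eqref{TN} shows that $(J,-J)$ is a regular normal to $\Omega(B_v)$ at $s(e_1e_1^\top,-e_2e_2^\top)$ for $s>0$. Thus $(J,-J)\in\cN_\Omega(z;v)$. It belongs to neither cone because $J$ is indefinite.

\medskip\noindent
{\bf(iii)} Every $\Gamma\in\cL(z;v)^\perp$ is the sum of $\Gamma-(\hU,0)\in\cQ_+$ and $(\hU,0)\in\cQ_-$, so the inclusions follow from (ii). For $\Gamma\in\cQ_E(z;v)$ we have $V_{E'}\succeq0$ and $\|\Gamma\|^2U_E=(MUM)_E\preceq0$. Hence the first case of \eqref{support} applies.
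\end{proof}

\section{Second-order optimality conditions for SDCMPCC}\label{sec5}

For $x^*\in\mathcal{S}$, let
\[
 \mathcal{C}(x^*):=\big\{d\in\mathbb{X}\,|\,\varphi'(x^*)d\le0,\ \Upsilon'(x^*)d\in\cT_{K\times\Omega}(\Upsilon(x^*))\big\}
\]
be the critical cone. Given $d\in\mathcal{C}(x^*)$, we use the notation of Sections \ref{sec3} and \ref{sec4} with
\[
 z:=\Theta(x^*),\qquad v:=\Theta'(x^*)d,
\]
and we put $\cT^2_K(d):=\cT^2_K(h(x^*);h'(x^*)d)$. Inner and outer second-order tangent sets agree for both $K$ and $\Omega$, so
\[
 \cT^2(d):=\cT^2_{K\times\Omega}(\Upsilon(x^*);\Upsilon'(x^*)d)=\cT^2_K(d)\times\cT^2_\Omega(z;v).
\]
The generalized Lagrangian is $L_{\lambda_0}(x,\xi,\Gamma):=\lambda_0\varphi(x)+\ip{\xi}{h(x)}+\ip{\Gamma}{\Theta(x)}$, and $L:=L_1$.

\begin{theorem}\label{main}
Let $x^*$ be a local minimizer of \eqref{P}, let $d\in\mathcal{C}(x^*)$, and let $E$ be any subspace of $B_v$. Then there is a nonzero $(\lambda_0,\xi,\Gamma)\in\R_+\times\mathbb{Y}\times\W$ such that
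\begin{subequations}\label{SONC}
\begin{gather}
 \nabla_xL_{\lambda_0}(x^*,\xi,\Gamma)=0,\qquad \xi\in\cN_K(h(x^*))\cap(h'(x^*)d)^\perp,\qquad \Gamma\in\cQ_E(z;v),\label{SONCa}\\
 \ip{d}{\nabla^2_{xx}L_{\lambda_0}(x^*,\xi,\Gamma)d}-\sigma\big(\xi\,|\,\cT^2_K(d)\big)-\ip{\Gamma}{\wb}\ge0.\label{SONCb}
\end{gather}
\end{subequations}
If $\mathcal{F}$ is subregular at $x^*$ in the direction $d$, then one can take $\lambda_0=1$.
\end{theorem}
\begin{proof}
We divide the proof into two steps.

\medskip\noindent
{\bf Step 1:} the Fritz John form. Instead of local optimality we use only the following consequence of it.
\begin{itemize}
\item[(P)] For every $r>0$ and all sufficiently small $t>0$, each feasible point $x=x^*+td+\frac{t^2}{2}w$ with $\|w\|\le r$ satisfies $\varphi(x)\ge\varphi(x^*)$.
\end{itemize}
Let $\mathbb{V}:=\R\times\mathbb{Y}\times\W$, with elements $\lambda=(\lambda_0,\xi,\Gamma)$, and let $\Xi:=(\varphi,h,\Theta)$. Define $\psi(\lambda):=(0,0,\pi_E(\Gamma))$ and
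\[
 \mathcal{D}:=\R_-\times\cT^2_K(d)\times\big(\wb+\cL(z;v)\big)-\Xi''(x^*)(d,d)-\Xi'(x^*)\mathbb{X}.
\]
The set $\mathcal{D}$ is nonempty and convex, and $\ip{\lambda}{\psi(\lambda)}\ge0$ by \eqref{squares}. The inequality $\sigma(\lambda\,|\,\mathcal{D})\le0$ says that $\lambda_0\ge0$, $\Gamma\in\cL(z;v)^\perp$, $\nabla_xL_{\lambda_0}(x^*,\xi,\Gamma)=0$, and that \eqref{SONCb} holds. In view of \eqref{Kfact} and Lemma \ref{selection}, it suffices to find a unit vector with $\sigma(\lambda\,|\,\mathcal{D})\le0$ and $\ip{\lambda}{\psi(\lambda)}=0$.

Suppose that there is none, and take $p_i,a_i,\rho,\varepsilon$ from Lemma \ref{alternative}. Write
\[
 p_i=(r_i,\eta_i,\wb+l_i)-\Xi''(x^*)(d,d)-\Xi'(x^*)w_i
\]
with $r_i\le0$, $\eta_i\in\cT^2_K(d)$, $l_i\in\cL(z;v)$ and $w_i\in\mathbb{X}$. Since $\eta_i$ lies in the inner second-order tangent set, there are points $k_i(t)\in K$ with $k_i(t)=h(x^*)+th'(x^*)d+\frac{t^2}{2}\eta_i+o(t^2)$. For $t>0$ and $\lambda\in\mathbb{B}$ put
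\begin{align*}
 x_t(\lambda)&:=x^*+td+\tfrac{t^2}{2}\textstyle\sum_ia_i(\lambda)w_i,\\
 y^0_t(\lambda)&:=\varphi(x^*)+t\varphi'(x^*)d+\tfrac{t^2}{2}\big(\textstyle\sum_ia_i(\lambda)r_i-\tfrac\varepsilon2\big),\\
 y^1_t(\lambda)&:=\textstyle\sum_ia_i(\lambda)k_i(t),\\
 y^2_t(\lambda)&:=\omega\big(t,\ \textstyle\sum_ia_i(\lambda)l_i+\rho\,\pi_E(\Gamma)\big).
\end{align*}
Then $y^0_t(\lambda)<\varphi(x^*)$, and $y^1_t(\lambda)\in K$ by convexity. The second argument of $\omega$ lies in $C_v$ by Lemma \ref{selection}, so $y^2_t(\lambda)\in\Omega$ by Proposition \ref{second}(i). For each $t>0$ the mapping
\[
 H_t(\lambda):=\frac{2}{t^2}\Big[\big(y^0_t(\lambda),y^1_t(\lambda),y^2_t(\lambda)\big)-\Xi(x_t(\lambda))\Big]
\]
is continuous on $\mathbb{B}$. By the Taylor expansion of $\Xi$ at $x^*$ and Proposition \ref{second}(i),
\[
 H_t(\lambda)\ \to\ \sum_ia_i(\lambda)p_i+\rho\psi(\lambda)-\big(\tfrac\varepsilon2,0,0\big)\qquad{\rm as}\ t\downarrow0,
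\]
uniformly on $\mathbb{B}$. Thus, for all small $t$, Lemma \ref{alternative} gives a zero $\lambda_t$ of $H_t$. The point $x_t(\lambda_t)$ is feasible and has objective value less than $\varphi(x^*)$. This contradicts (P) with $r>\max_i\|w_i\|$.

\medskip\noindent
{\bf Step 2:} the normal form. Let $\kappa$ be the constant of directional subregularity, let $\ell$ be a Lipschitz constant of $\varphi$ near $x^*$, and let $K_0:=\{(s,\tau)\in(\mathbb{Y}\times\W)\times\R\,|\,\|s\|\le\tau\}$. The problem
\begin{equation}\label{penalty}
 \min_{x,s,\tau}\big\{\varphi(x)+\ell\kappa\tau\ \ {\rm s.t.}\ \ \Upsilon(x)+s\in K\times\Omega,\ (s,\tau)\in K_0\big\}
\end{equation}
has the form \eqref{P}, with $K\times K_0$ in place of $K$. The direction $(d,0,0)$ is critical at $(x^*,0,0)$. It gives the same $z$ and $v$, and the inner and outer second-order tangent sets to $K\times K_0$ equal $\cT^2_K(d)\times K_0$.

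We check (P) for \eqref{penalty}. Let $(x,s,\tau)$ be feasible, where $x=x^*+td+\frac{t^2}{2}w$ and $\|w\|\le r$. For small $t$, subregularity applies to $x$, so a point $x'\in\mathcal{S}$ nearest to $x$ satisfies $\|x-x'\|\le\kappa\|s\|\le\kappa\tau$. Also $\|x'-x^*\|\le2\|x-x^*\|$. Hence $\varphi(x)+\ell\kappa\tau\ge\varphi(x')\ge\varphi(x^*)$ for small $t$.

Step 1 now gives a nonzero multiplier $(\lambda_0,\xi,\Gamma,\mu,\mu_0)$ for \eqref{penalty}, where $(\mu,\mu_0)$ lies in the polar of $K_0$, that is, $\|\mu\|\le-\mu_0$. Stationarity in $s$ and $\tau$ gives $\mu=-(\xi,\Gamma)$ and $\mu_0=-\lambda_0\ell\kappa$. If $\lambda_0=0$, the whole multiplier would vanish. So $\lambda_0>0$. The remaining conditions are \eqref{SONC}, and we may divide by $\lambda_0$ because $\cQ_E(z;v)$ is a cone.
\end{proof}

Theorem \ref{main} has the following two consequences under directional subregularity.

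\begin{corollary}\label{cor1}
Let $x^*$ be a local minimizer of \eqref{P} and let $\mathcal{F}$ be subregular at $x^*$ in a direction $d\in\mathcal{C}(x^*)$. For every nonempty convex set $T\subseteq\cT^2(d)$ there are a subspace $E\subseteq B_v$ and $(\xi,\Gamma)\in\cN_K(h(x^*))\times\cQ_E(z;v)$ such that $\nabla_xL(x^*,\xi,\Gamma)=0$ and
\begin{equation}\label{convexT}
 \ip{d}{\nabla^2_{xx}L(x^*,\xi,\Gamma)d}-\sigma\big((\xi,\Gamma)\,|\,T\big)\ge0 .
\end{equation}
If $T\subseteq\cT^2_K(d)\times T_\pm$, then one can take $\Gamma\in\cQ_\pm\subseteq\cN_\Omega(z;v)$, with the same sign.
\end{corollary}
\begin{proof}
By Proposition \ref{maximal}, $T\subseteq\cT^2_K(d)\times T_E$ for some $E$. Apply Theorem \ref{main} and Proposition \ref{cones} with any such $E$.
\end{proof}

\begin{corollary}\label{cor2}
Under the assumptions of Corollary \ref{cor1}, suppose that only one pair $(\xi,\Gamma)$ satisfies $\nabla_xL(x^*,\xi,\Gamma)=0$, $\xi\in\cN_K(h(x^*))\cap(h'(x^*)d)^\perp$ and $\Gamma\in\cQ_+\cup\cQ_-$. Then this pair satisfies \eqref{convexT} with $T=\cT^2(d)$.
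\end{corollary}
\begin{proof}
Theorem \ref{main} produces this same pair for $E=B_v$ and for $E=\{0\}$. Hence \eqref{SONCb} holds, $\hU\preceq0$ and $\hV\succeq0$. By Proposition \ref{second}(ii), $\sigma(\Gamma\,|\,\cT^2_\Omega(z;v))=\ip{\Gamma}{\wb}$.
\end{proof}

\begin{remark}\label{compare}
(a) By Proposition \ref{cones}(iii), the multiplier in Corollary \ref{cor1} is a directional Clarke multiplier. So the corollary gives the inequality of \cite[Theorem 5.1]{LP19} without the relative interior condition. For problem \eqref{P}, it also gives that of \cite[Corollary 4]{GYZ22} under directional subregularity in place of the directional Robinson CQ. Corollary \ref{cor2} gives the inequality of \cite[Corollary 5.2]{LP19}, whose nondegeneracy assumption implies both subregularity and uniqueness of the multiplier.

(b) Under directional subregularity, \cite[Theorem 2]{GYZ22}, as stated in \cite[Proposition 2.14]{BGYZZ26}, provides a multiplier with $\Gamma\in\cN_\Omega(z;v)$ and
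\begin{equation}\label{GYZ}
 \ip{d}{\nabla^2_{xx}L(x^*,\xi,\Gamma)d}-\widehat\sigma_{\cT^2(d)}(\xi,\Gamma)\ge0,
\end{equation}
where $\widehat\sigma$ is the lower generalized support function. This function equals the support function for a closed convex set, and $\widehat\sigma_{\wb+C_v}(\Gamma)=\ip{\Gamma}{\wb}$ for $\Gamma\in\cN_{C_v}(0)$ by \cite[Proposition 2.16]{BGYZZ23}. Hence \eqref{GYZ} is \eqref{SONCb} with $\lambda_0=1$. Theorem \ref{main} shows that it is satisfied within each of the smaller cones $\cQ_+$ and $\cQ_-$.
\end{remark}

The following example shows that the gain in Remark \ref{compare}(b) is strict, even at a strongly stationary point.

\begin{example}
Let $n=2$, $J=e_1e_2^\top+e_2e_1^\top$ and $x=(s,\tau,X,Y)\in\R^2\times\W$. Consider $x^*=0$ in
\[
 \min\big\{\tau\ \ {\rm s.t.}\ \ \tau-{\rm tr}(X-Y)+s^2\ge0,\ \ \tau+2\ip{J}{X-Y}-s^2\ge0,\ \ (X,Y)\in\Omega\big\}.
\]
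The critical directions are $d=(d_s,0,0,0)$, and their curvature terms vanish. There is no nonzero multiplier with $\lambda_0=0$. The solutions of $\nabla_xL=0$ with $\xi\le0$ are
\[
 \xi=-(1-\mu,\mu),\qquad U=-V=2\mu J-(1-\mu)I,\qquad \mu\in[0,1],
\]
and for them $\ip{d}{\nabla^2_{xx}L\,d}=2(2\mu-1)d_s^2$. The value $\mu=0$ gives a regular normal, so $x^*$ is strongly stationary. The value $\mu=1$ gives the limiting normal $(2J,-2J)$, so \eqref{GYZ} holds strictly for every nonzero critical direction. However, $\Gamma\in\cQ_+\cup\cQ_-$ requires $\mu\le\frac13$, and then \eqref{SONCb} fails for $d_s\ne0$. By Theorem \ref{main}, $x^*$ is not a local minimizer.
\end{example}

We now ask how far the multiplier cone can be reduced. Fix $z\in\Omega$, $v\in\cT_\Omega(z)$ and a subspace $E\subseteq B_v$. By a \emph{regular instance} for $(z,v)$ we mean a problem \eqref{P} with analytic data and a polyhedral cone $K$, together with a local minimizer $x^*$ and a direction $d\in\mathcal{C}(x^*)$, such that $\mathcal{F}$ is metrically regular at $x^*$ for $0$, $\Theta(x^*)=z$ and $\Theta'(x^*)d=v$. We call $\cN\subseteq\W$ \emph{adequate for $T_E$} if every regular instance has a pair $(\xi,\Gamma)\in\mathbb{Y}\times\cN$ that satisfies $\nabla_xL(x^*,\xi,\Gamma)=0$ and \eqref{convexT} with $T=\cT^2_K(d)\times T_E$. By Theorem \ref{main} and Proposition \ref{cones}(iii), $\cQ_E(z;v)$ is adequate for $T_E$.

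\begin{theorem}\label{sharp}
Let $z\in\Omega$ and $v\in\cT_\Omega(z)$ be arbitrary. Then
\begin{itemize}
\item[(i)] $\cQ_+$ is the smallest closed set that is adequate for $T_+$, and $\cQ_-$ is the smallest closed set that is adequate for $T_-$;
\item[(ii)] $\cN_\Omega(z;v)$ is adequate for $T_E$ if and only if $E=B_v$ or $E=\{0\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that a polytope $\Lambda\subseteq\cL(z;v)^\perp$ satisfies
\begin{equation}\label{cover}
 \min_{\Gamma\in\Lambda}\ip{\Gamma}{c}\le0\qquad{\rm for\ all}\ c\in\Omega(B_v).
\end{equation}
Consider the regular instance provided by Lemma \ref{realize} in the Appendix. Inequality \eqref{convexT} forces the support function to be finite. So \eqref{Kfact}, \eqref{support} and that lemma show:
\begin{equation}\label{meets}
 \text{every set adequate for $T_E$ contains some $(U,V)\in\Lambda$ with $U_E\preceq0$ and $V_{E'}\succeq0$.}
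\end{equation}
Both parts follow from suitable choices of $\Lambda$.

\medskip\noindent
{\bf(i)} Let $\cN$ be closed and adequate for $T_+$, and let $\Gamma^0=(U^0,V^0)\in\cQ_+$. We must show that $\Gamma^0\in\cN$. Let $R$ be the range of $U^0_{B_v}$ and $R_0:=B_v\cap R^\perp$. Since $\Gamma^0+(0,\epsilon P_{B_v})\in\cQ_+$ for $\epsilon>0$ and $\cN$ is closed, we may assume that $V^0$ is positive definite on $R$. If $R_0=\{0\}$, then $\Lambda=\{\Gamma^0\}$ satisfies \eqref{cover}, and \eqref{meets} gives the claim.

Otherwise, let $\Sigma$ be the compact set of unit vectors in $\Omega(B_v)$, and let $c_0:=(P_{R_0},0)/\|P_{R_0}\|\in\Sigma$. We claim that $\ip{\Gamma^0}{c}\le0$ for all $c=(S,T)\in\Sigma$ close to $c_0$. Indeed, $\ip{U^0}{S}\le0$ always holds. A unit vector $e$ in the range of $T$ lies in $B_v$ and satisfies $Se=0$, so $\|P_{R_0}e\|\le\|P_{R_0}\|\,\|c-c_0\|$. For $c$ close to $c_0$ this forces $e^\top V^0e>0$, because $V^0$ is positive definite on $R$ (if $R=\{0\}$, there is no such $e$). Hence $\ip{V^0}{T}\le0$, as claimed.

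For every other $c\in\Sigma$ we have $\ip{c_0-c}{c}<0<\ip{c_0-c}{c_0}$. Thus, for large $s>0$, the vector $\Gamma^c:=\Gamma^0+s(c_0-c)\in\cL(z;v)^\perp$ has negative inner product with all points near $c$. Also $\ip{\Gamma^c}{c_0}>0=\ip{\Gamma^0}{c_0}$. By compactness, the convex hull $\Lambda$ of $\Gamma^0$ and finitely many $\Gamma^c$ satisfies \eqref{cover}. Every $\Gamma\in\Lambda\setminus\{\Gamma^0\}$ has $\ip{\Gamma}{c_0}>0$ and therefore violates $\hU\preceq0$. Now \eqref{meets} gives $\Gamma^0\in\cN$. The proof for $T_-$ is the same, with the roles of $U$ and $-V$ exchanged and $c_0=(0,-P_{R_0})/\|P_{R_0}\|$.

\medskip\noindent
{\bf(ii)} The ``if'' part follows from $\cQ_\pm\subseteq\cN_\Omega(z;v)$. Suppose that $E$ and $E'$ contain unit vectors $u$ and $u'$, respectively. Put $e:=(u+u')/\sqrt2$, $m:=\dim B_v$ and $P:=P_{B_v}$. Choose a symmetric $D=D_{B_v}$ with $De=0$ whose eigenvalues on $B_v$ satisfy $0=\mu_1<1<\mu_2<\dots<\mu_m<2$. Then
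\begin{equation}\label{Dbounds}
 P-ee^\top\preceq D\preceq\mu_m(P-ee^\top).
\end{equation}
Let $\Lambda$ be the segment formed by
\[
 \Gamma_s=(U_s,V_s):=\big(sP-D,\ D-(1-s)P\big),\qquad s\in[0,1].
\]
Given $(S,T)\in\Omega(B_v)$, let $R$ be the range of $S$ and take $s:=1-\|P_Re\|^2$. By \eqref{Dbounds}, $y^\top Dy\ge s$ for unit vectors $y\in R$, and $y^\top Dy\ge1-s$ for unit vectors $y\in B_v\cap R^\perp$. Hence $\ip{U_s}{S}\le0$ and $\ip{V_s}{T}\le0$, so \eqref{cover} holds.

If $(U_s)_E\preceq0$ and $(V_s)_{E'}\succeq0$, then \eqref{Dbounds} gives $s\le u^\top Du\le\mu_m/2<1$ and $1-s\le u'^\top Du'<1$. So $0<s<1$. The eigenvalues of $U_sV_s$ on $B_v$ are $-\mu_i(\mu_i-1)-s(1-s)$ for $i=1,\dots,m$, which are distinct and nonzero. Moreover, $e^\top U_se=s>0$. By Lemma \ref{spectrum} in the Appendix and Proposition \ref{second}(iii), $\Gamma_s\notin\cN_\Omega(z;v)$. In view of \eqref{meets}, $\cN_\Omega(z;v)$ is not adequate for $T_E$.
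\end{proof}

For $\{0\}\ne E\ne B_v$ we do not claim that $\cQ_E(z;v)$ is minimal. By Proposition \ref{cones}, its elements are directional limiting normals unless $V_{E'}$ is singular on $E'$, and Theorem \ref{sharp}(ii) shows that some exception is unavoidable.

\section{Application to bilevel problems}\label{sec6}

Let $g:\mathbb{Y}\times\mathbb{S}^n\to\R$ be three times differentiable and convex in its second argument. Consider the bilevel problem
\begin{equation}\label{bilevel}
 \min_{u,X}\Big\{\varphi(u,X)\ \ {\rm s.t.}\ \ u\in K,\ \ X\in\mathop{\rm arg\,min}_{X'\in\mathbb{S}^n_+}g(u,X')\Big\}.
\end{equation}
It is problem \eqref{P} with $x=(u,X)$, $h(x)=u$ and $\Theta(x)=(X,-\nabla_Xg(u,X))$. Let $x^*$ be a local minimizer and $d\in\mathcal{C}(x^*)$. As before, write $z=(X,Y)=\Theta(x^*)$ and $v=(F,G)=\Theta'(x^*)d$. Put $\mathcal{J}:=\nabla^2_{XX}g(x^*)$ and
\[
 \mathcal{V}(d):=\big\{H\in\mathbb{S}^n\,|\,YHP_{\ker X}=0,\ \ G_BHP_{B\cap\ker F_B}=0,\ \ H_{B_v}\succeq0\big\}.
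\]
With $\dagger$ denoting the Moore--Penrose inverse, consider the condition
\begin{equation}\label{lower}
 \ip{H}{\mathcal{J}H}-2\ip{Y}{HX^\dagger H}-2\ip{G_B}{HF_B^\dagger H}>0\qquad{\rm for\ all}\ H\in\mathcal{V}(d)\setminus\{0\}.
\end{equation}
For $d=0$ the last term vanishes, and $\mathcal{V}(0)=\cT_{\mathbb{S}^n_+}(X)\cap Y^\perp$ is the critical cone of the lower level. Thus \eqref{lower} is then the ordinary second-order sufficient condition for the lower-level problem. The strong second-order sufficient condition \cite{Sun06}, which gives strong regularity of the lower level, requires the same inequality on the linear span of this cone.

\begin{proposition}\label{bilevelprop}
Let $x^*$ be a local minimizer of \eqref{bilevel}, and suppose that \eqref{lower} holds for a given $d\in\mathcal{C}(x^*)$. Then \eqref{SONC} holds with $E=\{0\}$ and $\lambda_0=1$. In particular, if the lower level satisfies the second-order sufficient condition at $x^*$, then $x^*$ is M-stationary, with a multiplier such that
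\[
 UX=YV,\qquad V_B\succeq0,\qquad V_BU_BV_B\preceq0 .
\]
\end{proposition}
\begin{proof}
Take $(\lambda_0,\xi,\Gamma)\ne0$ from Theorem \ref{main} with $E=\{0\}$. By \eqref{Lperp} and Proposition \ref{cones}(i), $V\in\mathcal{V}(d)$. In block form, the equation $UX=YV$ says that
\begin{equation}\label{blocks}
 U_{\alpha\alpha}=0,\quad U_{\beta\alpha}=0,\quad V_{\gamma\beta}=0,\quad V_{\gamma\gamma}=0,\quad U_{\gamma\alpha}=Y_\gamma V_{\gamma\alpha}X_\alpha^{-1}.
\end{equation}
Hence $\ip{U}{V}=\ip{U_B}{V_B}+2\ip{Y}{VX^\dagger V}$. The same computation inside $\W(B)$, based on $U_BF_B=G_BV_B$, gives $\ip{U_B}{V_B}=\ip{\hU}{\hV}+2\ip{G_B}{VF_B^\dagger V}$. Moreover $\ip{\hU}{\hV}\le0$, since $\hV\succeq0$ and $\hU$ is negative semidefinite on the range of $\hV$.

Suppose that $\lambda_0=0$. Stationarity in $X$ gives $U=\mathcal{J}V$, so the left-hand side of \eqref{lower} at $H=V$ equals $\ip{\hU}{\hV}\le0$. Therefore $V=0$ and $U=0$, and stationarity in $u$ gives $\xi=0$. This contradiction shows that $\lambda_0>0$, and we may normalize. The last assertion is the case $d=0$, combined with Proposition \ref{cones}.
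\end{proof}

We end with an example in which Proposition \ref{bilevelprop} applies with $d=0$, but neither metric subregularity nor exact penalization is available.

\begin{example}
Let $n=2$, $K=\mathbb{Y}=\R$, $\varphi(u,X)=-X_{22}$ and $g(u,X)=\frac12({\rm tr}X-u)^2+u^2X_{22}$. The lower level has the unique solution $X={\rm Diag}(\max\{u,0\},0)$, so $x^*=(0,0)$ is optimal. The second-order sufficient condition holds there, since $({\rm tr}H)^2>0$ for $0\ne H\succeq0$.

For $u>0$, the point $x=(u,{\rm Diag}(0,u))$ has $\Theta(x)=({\rm Diag}(0,u),{\rm Diag}(0,-u^2))$. Hence ${\rm dist}(\Theta(x),\Omega)\le u^2$, while ${\rm dist}(x,\mathcal{S})\ge u$ and $\varphi(x)=-u$. Thus $\mathcal{F}$ is not metrically subregular at $x^*$, and $x^*$ is not a local minimizer of $\varphi+c\,{\rm dist}(\Theta(\cdot),\Omega)$ for any $c>0$.

The equation $\nabla_xL_{\lambda_0}=0$, with $\xi=0$, reads ${\rm tr}V=0$ and $U={\rm Diag}(0,\lambda_0)$. The Fritz John condition with limiting normals is satisfied by $\lambda_0=0$, $U=0$ and $V={\rm Diag}(1,-1)$, and so it would hold for any objective. In contrast, $\Gamma\in\cQ_-$ forces $V=0$, and hence $\lambda_0>0$. We obtain the M-multiplier $\Gamma=({\rm Diag}(0,1),0)$.
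\end{example}

\bigskip
\noindent
{\bf\large Appendix}

\begin{alemma}\label{realize}
Let $z\in\Omega$ and $v\in\cT_\Omega(z)$, and let $\Lambda\subseteq\cL(z;v)^\perp$ be a polytope satisfying \eqref{cover}. Then there is a regular instance for $(z,v)$ in which
\[
 \nabla_xL(x^*,\xi,\Gamma)=0,\quad \xi\in\cN_K(h(x^*)),\quad \Gamma\in\cL(z;v)^\perp\qquad\Longrightarrow\qquad\Gamma\in\Lambda .
\]
\end{alemma}
\begin{proof}
Let $\mathcal{P}$ and $\mathcal{R}$ be the orthogonal projectors of $\W$ onto $\cL(z;v)\cap v^\perp$ and $v^\perp$, respectively. Let $\|\cdot\|_1\ge\|\cdot\|$ be the entrywise $\ell_1$-norm. The function
\[
 f_1(y):=\max_{\Gamma\in\Lambda}\ip{-\Gamma}{y}+\|\mathcal{P}y\|_1
\]
is polyhedral and sublinear. Let $\ell$ be its Lipschitz constant. Since $v\in\cL(z;v)$, we have $f_1(y+tv)=f_1(y)$ for all $t\in\R$. By \eqref{cover},
\begin{equation}\label{f1}
 f_1(l+c)\ge\|\mathcal{P}l\|\qquad{\rm for}\ l\in\cL(z;v),\ c\in\Omega(B_v).
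\end{equation}

We first construct a polyhedral sublinear function $f$ that is nonnegative on $\cT_\Omega(z)$ and agrees with $f_1$ near $v$. If $v=0$, then $\cT_\Omega(z)=C_v$ and we take $f=f_1$. Let $v\ne0$, put $\eta:=1/(1+\ell)$, and let $y\in\cT_\Omega(z)$ be close to $v$ with $y-v\perp v$. By \eqref{Psi}, $y=\Psi(l+c)$ with small $l\in\cL(z;v)$ and $c\in\Omega(B_v)$. Since $\Psi(c)=v+c$ and $\Psi'(0)$ is the identity, the remainder $r:=y-v-l-c$ satisfies $\|r\|\le\eta\|l\|$ once $y$ is close enough to $v$. From $\ip{l}{v}=-\ip{r}{v}$ we get $\|\mathcal{P}l\|\ge(1-\eta)\|l\|$. Hence \eqref{f1} gives
\[
 f_1(y)=f_1(l+c+r)\ge(1-\eta-\ell\eta)\|l\|=0 .
\]
By homogeneity, there is $\delta>0$ such that $f_1(y)\ge0$ for all $y\in\cT_\Omega(z)$ with $\|\mathcal{R}y\|\le\delta\ip{y}{v}$. The function $f_2(y):=\max\{0,2\|\mathcal{R}y\|_1-\delta\ip{y}{v}\}$ vanishes near $v$. It is positive on the compact set of unit vectors with $\|\mathcal{R}y\|\ge\delta\ip{y}{v}$. So $f:=f_1+\rho f_2$ has the required properties for large $\rho$. In both cases $f(v)=0$.

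Now let $x=(y,\tau)\in\W\times\R$ and take
\[
 \varphi(x):=\tau,\qquad h(x):=x,\qquad K:={\rm epi}f,\qquad \Theta(x):=\Phi(y).
\]
By Lemma \ref{reduction}, feasible points satisfy $y\in\cT_\Omega(z)$ and $\tau\ge f(y)\ge0$. So $x^*=0$ is a minimizer. The direction $d=(v,0)$ is critical, $\Theta(x^*)=z$ and $\Theta'(x^*)d=v$. The conditions $\nabla_xL_{\lambda_0}(x^*,\xi,\Gamma)=0$ and $\xi\in\cN_K(0)$ imply
\[
 \xi=(-\Gamma,-\lambda_0)\qquad{\rm and}\qquad \ip{-\Gamma}{y}\le\lambda_0f(y)\quad{\rm for\ all}\ y\in\W .
\]
For $\lambda_0=0$ they force $(\xi,\Gamma)=0$, so $\mathcal{F}$ is metrically regular at $x^*$ by Mordukhovich's criterion \cite[Example 9.44]{RW98}. For $\lambda_0=1$ and $\Gamma\in\cL(z;v)^\perp$, the inequality is an equality at $y=v$. Thus
\[
 -\Gamma\in\partial f(v)=\partial f_1(v)\subseteq\partial f_1(0)\subseteq-\Lambda+\cL(z;v).
\]
As $\Gamma$ and $\Lambda$ are orthogonal to $\cL(z;v)$, it follows that $\Gamma\in\Lambda$.
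\end{proof}

\begin{alemma}\label{spectrum}
If $(U,V)\in\cN_\Omega(0)$ and $UV$ has $n$ distinct nonzero eigenvalues, then $U\preceq0$ and $V\succeq0$.
\end{alemma}
\begin{proof}
The assumption on the eigenvalues is an open condition and the conclusion is a closed one. So it suffices to treat $(U,V)\in\widehat{\cN}_\Omega(z)$ for an arbitrary $z\in\Omega$. By \eqref{TN}, the relations \eqref{blocks} hold. They show that $UV$ is block lower triangular, with diagonal blocks
\[
 U_{\alpha\gamma}V_{\gamma\alpha},\qquad U_{\beta\beta}V_{\beta\beta},\qquad U_{\gamma\alpha}V_{\alpha\gamma}=(V_{\gamma\alpha}U_{\alpha\gamma})^\top .
\]
The first and third blocks have the same nonzero eigenvalues. If $\alpha\cup\gamma\ne\emptyset$, then $UV$ therefore has a zero or a repeated eigenvalue, contrary to the assumption. Hence $z=0$, and \eqref{TN} gives $U\preceq0$ and $V\succeq0$.
\end{proof}

\end{document}
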